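# Reinforcement Learning for Reachability: Exact Optimality Is Exponentially Slow Even on Smoothed MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Reinforcement learning* (RL) for *reachability* can guarantee that, almost surely, only optimal policies are output after a finite time. Experiments suggest that this time is short, and a natural explanation is that slow instances require finely tuned probabilities. We show that they do not. On certain acyclic graphs with uniformly random transition weights, every learner needs exponentially many samples, even with a generative model. We also bound the rate. With $n$ states, $m$ actions and a small constant amount of noise, the number of samples needed grows exponentially in $n$, with a base between $2m$ and $\min\{m^2,4m\}$ in the small-noise limit. For two actions the base is exactly $4$. The upper bound holds on every graph and involves neither a value gap nor a minimum transition probability.

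## 1. Introduction

Reinforcement learning seeks good policies for a Markov Decision Process (MDP) whose probabilities can only be sampled. For reachability specifications, PAC guarantees are impossible in general (Alur et al., 2022; Yang et al., 2022). They become possible given a bound on the minimum transition probability (Ashok et al., 2019), and convergence in value needs no such assumption (Le et al., 2024).

Palasamudram et al. (2026) obtain a stronger guarantee: almost surely, their learner eventually outputs only optimal policies. They relate the stage at which this happens to the gap $\varepsilon_{\mathsf{diff}}$ between optimal and suboptimal policies. For rational probabilities, they bound this gap from below by an exponentially small quantity. Yet on their benchmarks the median stage at which optimal policies appear is 2, which they take as a sign that the worst case is pessimistic.

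A worst-case lower bound would say little here, since two nearly equal coins already make exact optimality arbitrarily slow. A little noise destroys that example. *Does exact optimality come quickly once the probabilities are noisy? If not, how long does it take?*

We answer these questions by *smoothed analysis*. An adversary chooses the transition graph, and each transition receives an independent random weight of density at most $\phi$. With $n$ states and $m\ge2$ actions, our results are as follows.

- **Full randomness does not help** (Theorem 3.3). With two actions and uniform weights, every learner can need $2^{\Omega(n)}$ samples.
- **The base is at least $2m$** (Theorem 3.5). For every $\kappa<2m$, there is a constant $\phi$ for which every learner can need $\Omega(\kappa^n)$ samples.
- **The base is at most $\min\{m^2,4m\}$** (Theorem 4.2). A single learner keeps the almost-sure guarantee on all MDPs. On smoothed MDPs, with probability $1-\delta$, it makes no mistake after $\min\{m^2,4m\}^n\cdot\mathrm{poly}(n,m,\phi,1/\delta)$ generative samples.

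The hard MDPs are acyclic, and every inner state is one step from the start. Hence $\varepsilon$-optimal policies can be learned on them with polynomially many samples (Kearns and Singh, 2002). The lower bounds hold even if the learner is told every transition probability except that of one coin.

**Related work.** Work on best policy identification expresses the cost of exact optimality through quantities that depend on the instance (Al Marjani et al., 2021; Kone and Jamieson, 2026). We ask how large the cost is on typical instances of a given size. The exponential lower bound of Chen et al. (2023) for goal-oriented RL comes from states that are hard to reach, an obstacle that a generative model removes.

Smoothed analysis is due to Spielman and Teng (2004), and we use the bounded-density form of Beier and Vöcking (2006). Random *rewards* separate optimal from suboptimal actions in discounted MDPs (Li et al., 2020) and in deterministic games (Loff and Skomra, 2024). Reachability has no rewards to perturb. The closest work is that of Christ and Yannakakis (2023), who argue for perturbations that preserve the graph and prove smoothed lower bounds on the running time of several policy iteration rules. Our lower bounds are information-theoretic and cover all learners. We know of no earlier superpolynomial sample lower bound for smoothed MDPs with a generative model.

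Several of our tools come from elsewhere. Composed sawtooth maps appear in work on deep networks (Telgarsky, 2016) and are related to deformed products of polytopes (Amenta and Ziegler, 1999). Balaji et al. (2019) simulate programs with maxima and subtraction in MDPs by adding an offset. Our upper bound adapts Seidel's (1995) proof of the asymptotic upper bound theorem. It then uses the route from few breakpoints to stability described by Loff and Skomra (2024), and a vote as in randomized smoothing (Cohen et al., 2019).

## 2. Preliminaries

**Markov Decision Process (MDP).** An MDP $\mathcal M=(S,A,s_0,P)$ has an absorbing target $\top$, an absorbing sink $\bot$, and $n$ *inner* states. Each inner state has between $1$ and $m$ available actions. We write $P(s,a)$ for the distribution of the next state. The *graph* is the set of transitions $(s,a,s')$ of positive probability with $s$ inner. It has at most $d=nm(n+2)$ elements. Policies may use history and randomness, and MD abbreviates *memoryless deterministic*.

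**Reachability.** Let $V(s)$ be the largest probability of reaching $\top$ from $s$. A policy is *optimal* if it attains $V(s_0)$. We use two standard facts (Baier and Katoen, 2008, Section 10.6).

- **(F1)** $V$ is the least nonnegative vector $v$ with $v(\top)=1$ and $v(\bot)=0$ whose *slacks* $v(s)-P(s,a)\cdot v$ are all nonnegative.
- **(F2)** Some MD policy attains $V$ at all states.

A pair $(s,a)$ is *tight* if its slack at $V$ is zero. On a fixed graph, the nonzero values of an MD policy solve a nonsingular linear system, so they are continuous in $P$.

**Reinforcement Learning.** A learner knows the states and the available actions. In each step it chooses any pair $(s,a)$ and receives a sample from $P(s,a)$. This *generative model* can imitate a simulator with resets, so our lower bounds apply to such simulators too. After $t\ge1$ samples the learner outputs a policy $\pi_t$. Its *settling time* $T$ is the least $t$ such that $\pi_t,\pi_{t+1},\dots$ are all optimal. The guarantee of Palasamudram et al. is that $T<\infty$ almost surely.

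**Definition 2.1 (Smoothed MDP).** Fix a graph. Give its transitions independent weights $w_e\in(0,1]$, each with a density bounded by $\phi$. Normalizing the weights of each state-action pair gives a *$\phi$-smooth MDP*.

The case $\phi=1$ means uniform weights. Perturbing given weights uniformly by at most $\sigma$ gives $\phi=1/(2\sigma)$. Unless stated otherwise, probabilities are over the weights, the samples and the learner's randomness.

**Definition 2.2 (Growth rate).** Let $T^*(n,m,\phi)$ be the least $t$ such that some learner has $\Pr[T\le t]\ge1/2$ on every $\phi$-smooth MDP of this size. Put
$$\kappa_m=\sup_\phi\ \limsup_{n\to\infty}\ T^*(n,m,\phi)^{1/n}.$$

## 3. Exponential Lower Bounds

### 3.1 Overview and Intuition

A small value gap does not by itself make learning hard. Placing a chain of coins in front of $\top$ shrinks every gap exponentially and leaves the optimal choices unchanged. We need the optimal policy itself to be sensitive to the probabilities, wherever the noise puts them. The argument has three steps.

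1. **Thin cells are costly (Lemma 3.1).** If an optimal policy reveals the bias of a coin to within $\rho$, then finding it takes about $\rho^{-2}$ samples.
2. **Bellman equations can stretch and fold (Lemma 3.2).** The relative position of three values is a number in $[0,1]$. Five states suffice to apply an approximate tent map to it. Under iteration, the optimal actions record more and more digits of the bias.
3. **Two states can make $2m$ folds (Lemma 3.4).** Thus $n$ states give $\rho\approx(2m)^{-n/2}$.

### 3.2 Core Concepts

**Cells.** Both constructions are acyclic and have two special inner states, each with one action. The initial state $s_0$ has a transition to every other inner state. The *source* $z$ moves to $\top$ with probability $x$ and to $\bot$ otherwise.

Fix all probabilities other than $x$. The *cell* of an MD policy $\tau$ is the set of $x\in(0,1)$ for which all actions of $\tau$ are tight.

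**Lemma 3.1.** *Consider a $\phi$-smooth MDP of this form. Suppose that every cell has diameter at most $\rho$, where $\rho$ is a function of the weights outside $z$. Then every learner, even one that is told those weights, satisfies*
$$\Pr[\pi_t\text{ is optimal}]\le 8\phi^2\sqrt t\ \mathbb E[\rho].$$

*Proof.* Given $\pi_t$, let $\tau(s)$ be the first action that it plays with positive probability after the one-step run from $s_0$ to $s$. Each such run has positive probability. If $\pi_t$ is optimal, it therefore attains $V(s)$ after each of them, and $x$ lies in the cell of $\tau$.

Write the two weights at $z$ as $xu$ and $(1-x)u$. The Jacobian is $u\le2$, so $x$ has density at most $\int_0^2\phi^2u\,du=2\phi^2$.

Draw $t$ outcomes for every pair in advance. Condition on the learner's randomness and on the weights and outcomes outside $z$, all of which are independent of $x$. Now $\tau$ is a function of the $t$ outcomes at $z$. Integrating the likelihood of each outcome sequence over the corresponding cell bounds the success probability by
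$$2\phi^2\rho\sum_{k=0}^t\binom tk\max_{x\in[0,1]}x^k(1-x)^{t-k}.$$
The terms with $k=0$ and $k=t$ equal $1$. By Stirling's bounds, each other term is at most
$$\tfrac12\sqrt{\tfrac{t}{k(t-k)}}\le\tfrac12\left(k^{-1/2}+(t-k)^{-1/2}\right).$$
So the sum is at most $2+2\sqrt t\le4\sqrt t$. Taking expectations finishes the proof. ∎

**Blocks.** A *block* is an acyclic group of states attached to three *input* states $i_1,i_2,i_3$. Its transitions lead only to its own states and to the inputs. Three of its states, $o_1,o_2,o_3$, are *outputs*.

Each construction specifies which triples of values are *admissible*. It assigns each admissible triple a *position* $y\in[0,1]$, which determines the triple up to an increasing affine map. Averages and maxima commute with such maps. Hence the input position determines which actions in the block are tight.

A block is *$\Lambda$-expanding* if admissible inputs give admissible outputs, and the output position $F(y)$ satisfies
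$$|F(y)-F(y')|\ge\Lambda|y-y'|$$
whenever one choice of actions for the whole block is tight at both $y$ and $y'$.

We chain $L$ blocks, using $(\bot,z,\top)$ as the first inputs and the outputs of each block as the inputs of the next. Suppose that block $j$ is $\Lambda_j$-expanding, and let $y_0(x)$ be the first position. Since the last position lies in $[0,1]$,
$$|y_0(x)-y_0(x')|\le\prod_{j=1}^L\Lambda_j^{-1}\qquad\text{whenever }x,x'\text{ share a cell.}\tag{1}$$
To obtain exactly $n$ inner states, we add states that lead only to $\bot$.

### 3.3 Main Constructions

**Large noise.** For input values $v_1,v_2,v_3$, put $\alpha=v_3-v_1$ and $\beta=v_3-v_2$. Call the triple admissible if $\alpha,\beta\ge0$ and $\alpha+\beta>0$. Its position is $\alpha/(\alpha+\beta)$. The *fold* is the following block, which has three coins of biases $p,q,r$.

| State | Behavior | $v_3$ minus its value |
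|---|---|---|
| $c_1$ | to $i_1$ with probability $p$, else to $i_3$ | $p\alpha$ |
| $c_2$ | to $i_2$ with probability $q$, else to $i_3$ | $q\beta$ |
| $o_1$ | chooses $i_1$ or $i_2$ | $\min(\alpha,\beta)$ |
| $o_2$ | to $c_2$ with probability $r$, else to $c_1$ | $rq\beta+(1-r)p\alpha$ |
| $o_3$ | chooses $c_1$ or $c_2$ | $\min(p\alpha,q\beta)$ |

With fair coins, $F$ is the tent map $2\min(y,1-y)$. The useful feature of the fold is that its outputs are admissible whatever the biases are.

**Lemma 3.2.** *Let $1/2\le b<1$. If $p,q,r\in[1-b,b]$, then the fold is $\Lambda$-expanding with $\Lambda=(1-b)^3/b^4$.*

*Proof.* Normalize so that $(\alpha,\beta)=(y,1-y)$. The output differences are
$$\alpha'=\min(\alpha,\beta)-\min(p\alpha,q\beta),\qquad \beta'=rq\beta+(1-r)p\alpha-\min(p\alpha,q\beta).$$
Both are nonnegative. A fixed choice of actions is tight on an interval of positions, and there the map $(\alpha,\beta)\mapsto(\alpha',\beta')$ is linear.

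- If $o_3$ chooses $c_1$, then $\beta'=r(q\beta-p\alpha)$, and $\alpha'$ is $(1-p)\alpha$ or $\beta-p\alpha$. The determinant is $rq(1-p)$ or $rp(1-q)$.
- If $o_3$ chooses $c_2$, then $\beta'=(1-r)(p\alpha-q\beta)$, and $\alpha'$ is $\alpha-q\beta$ or $(1-q)\beta$. The determinant is $-(1-r)q(1-p)$ or $-(1-r)p(1-q)$.

In every case $|\det|\ge(1-b)^3>0$. So $\alpha'+\beta'>0$, and the outputs are admissible. Moreover,
$$\alpha'+\beta'\le b\min(\alpha,\beta)+b\,|p\alpha-q\beta|\le b\left(\min(\alpha,\beta)+\tfrac12|\alpha-\beta|+b-\tfrac12\right)=b^2.$$
On the interval, $F=\alpha'/(\alpha'+\beta')$ has derivative $\det/(\alpha'+\beta')^2$, of absolute value at least $\Lambda$. ∎

Here $y_0(x)=1/(2-x)$ has derivative at least $1/4$. By (1), cells have diameter at most $4\prod_j\Lambda_j^{-1}$. For example, for *every* choice of biases in $[0.46,0.54]$, a chain of $L$ folds has cells of diameter at most $4\cdot1.14^{-L}$. A small change handles completely random weights.

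**Theorem 3.3.** *There are constants $c,C>0$ such that, for every $n\ge2$, some acyclic $1$-smooth MDP with $n$ inner states and two actions satisfies*
$$\Pr[\pi_t\text{ is optimal}]\le C\sqrt t\;2^{-cn}\qquad\text{for every learner and every }t.$$

*Proof.* Let $R$ be a multiple of $5$. Give each coin in the fold $2R$ new successors. Half of them lead deterministically to one of its original destinations, and half to the other. Its effective bias is $W/(W+W')$, where $W$ and $W'$ are independent sums of $R$ uniform variables.

Let $b$ be the least number with $p,q,r\in[1-b,b]$, and let $\Lambda=(1-b)^3/b^4$. As $R\to\infty$, we have $\Lambda^{-1}\to1/2$ in probability. Summing over the six variables $W$ of the block gives
$$\Lambda^{-4/3}\le(1-b)^{-4}\le\sum_W(2R/W)^4.$$
By Jensen's inequality, $\mathbb E[(R/W)^4]$ is at most its value for $R=5$. That value is finite, because a sum of five uniform variables has density at most $u^4/24$ at $u$. Hence $\Lambda^{-1}$ is uniformly integrable, and its expectation tends to $1/2$.

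Fix $R$ with $\mathbb E[\Lambda^{-1}]\le2/3$, and chain $L=\lfloor(n-2)/(6R+5)\rfloor$ blocks. They are independent, so $\rho=4\prod_j\Lambda_j^{-1}$ has expectation at most $4(2/3)^L$. Apply Lemma 3.1. ∎

**Small noise.** For a larger base, nearly every state must contribute to the folding. We therefore use long blocks, with only three states of overhead each. From now on, a triple is admissible if $v_1\le v_2\le v_3$ and $v_1<v_3$. Its position is $(v_2-v_1)/(v_3-v_1)$.

**Lemma 3.4.** *For all $m\ge2$ and $h\ge1$, there are a block with $2h+3$ states and $m$ actions, weights $w^0$ in $(0,1)$, and $\sigma>0$ with the following property. For all weights $w$ with $\|w-w^0\|_\infty\le\sigma$, the block is $\frac14(2m)^h$-expanding.*

*Proof.* **Step 1: a sawtooth from two maxima.** For $y\in[0,1]$, put $u=my$ and compute
$$g=\max_{0\le j<m}\big((2j+1)u-j(j+1)\big),\qquad Z(y)=\max_{0\le j<m}e_j,$$
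where
$$e_0=1-\frac{2(mu-g)}{m-1},\qquad e_j=1-2(g-2ju+j^2)\quad(1\le j<m).$$
The $j$-th argument of the first maximum equals $u^2-(u-j)(u-j-1)$. It is maximal exactly when $u\in[j,j+1]$. So $g$ is the linear interpolation of $u^2$ at the integers.

At an integer $u=i$, we have $e_0=1-2i(m-i)/(m-1)$, and $e_j=1-2(i-j)^2$ for $j\ge1$. Read the indices of $e$ modulo $m$. On $[j,j+1]$, the function $e_j$ falls linearly from $1$ to $-1$, the function $e_{j+1}$ rises linearly from $-1$ to $1$, and all others are at most $-1$.

It follows that $Z$ maps $[0,1]$ into itself. Also, fixing any maximizing argument in each of the two maxima gives an affine function of $y$ with slope $\pm2m$. This holds at ties too.

Thus the iterate $Z^h$ is computed by a program of $2h$ maxima. Each is a maximum of $m$ affine functions of $y$ and of earlier results. Fixing maximizing arguments at any $y\in[0,1]$ gives slope $\pm(2m)^h$.

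**Step 2: one state per maximum.** Normalize the inputs to $(v_1,v_2,v_3)=(0,y,1)$. Call a linear form in the state values *balanced* if its coefficients sum to zero. Both $1=v_3-v_1$ and $y=v_2-v_1$ are balanced forms.

Suppose that we have states with values $v_1,\dots,v_k$, and that every result computed so far is a balanced form in them. The next result is then $G=\max_aG_a$, where the $G_a$ are balanced forms. Let $\bar v=(v_1+\dots+v_k)/k$. For small $\epsilon>0$, the coefficients of each form $\bar v+\epsilon G_a$ are positive and sum to one.

Add a state whose action $a$ has these coefficients as its transition probabilities. Its value is $v_{k+1}=\bar v+\epsilon G$, and its tight actions are the maximizing arguments. The result $G=(v_{k+1}-\bar v)/\epsilon$ is again a balanced form, so we can continue.

After all $2h$ maxima, add three single-action outputs in the same way, with a common $\bar v$ and $\epsilon$. Give them the values
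$$\bar v,\qquad \bar v+\epsilon\left(\tfrac14+\tfrac12Z^h(y)\right),\qquad \bar v+\epsilon.$$
Let $w^0$ consist of all these probabilities. Fixing actions in the block corresponds to fixing arguments in the program. So if a choice $\tau$ is tight at $y$, the output position under $\tau$ lies in $[1/4,3/4]$ at $y$ and has slope $\pm\frac12(2m)^h$.

**Step 3: perturbation.** For fixed $\tau$, the values in the block are affine in $y$, with coefficients continuous in $w$. Since the block is acyclic, $\tau$ is tight exactly when these values have nonnegative slacks. This is a closed condition on $(y,w)$, and for each $w$ it defines an interval of positions.

Call $(\tau,y,w)$ *good* if, under $\tau$, the three output values are strictly increasing and the derivative in $y$ of their position exceeds $\frac14(2m)^h$ in absolute value. This is an open condition. By Step 2, every tight triple with $w=w^0$ and $y\in[0,1]$ is good.

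Suppose that there were tight triples that are not good, with $y\in[0,1]$ and $w\to w^0$. A subsequence would have constant $\tau$ and convergent $y$. Its limit would be tight and not good, a contradiction. So for some $\sigma>0$, all tight triples with $\|w-w^0\|_\infty\le\sigma$ are good. The mean value theorem on each interval gives the claim. ∎

**Theorem 3.5.** *For every $m\ge2$ and $1<\kappa<2m$, there are constants $\phi$ and $C$ such that, for every $n\ge2$, some acyclic $\phi$-smooth MDP with $n$ inner states and $m$ actions satisfies*
$$\Pr[\pi_t\text{ is optimal}]\le C\sqrt{t/\kappa^n}\qquad\text{for every learner and every }t.$$

*Proof.* Choose $h$ so large that $\Lambda=\frac14(2m)^h$ satisfies $\Lambda^2\ge\kappa^{2h+3}$. Chain $L=\lfloor(n-2)/(2h+3)\rfloor$ blocks from Lemma 3.4. Give every transition outside the blocks the base weight $1/2$.

Perturb all weights independently and uniformly by at most $\sigma$, decreasing $\sigma$ if necessary to keep them in $(0,1)$. Then $\phi=1/(2\sigma)$ does not depend on $n$. Since $y_0(x)=x$, inequality (1) bounds the diameter of every cell by $\Lambda^{-L}\le\kappa^{h+2-n/2}$. Apply Lemma 3.1. ∎

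**Remark 3.6 (Transition complexity).** Palasamudram et al. measure rational MDPs by a bound $D$ on their denominators. If $D$ is known, distinct candidate probabilities differ by at least $D^{-2}$. Then $O(D^4\log(d/\delta))$ samples per pair recover $P$ by rounding, with probability $1-\delta$. In this sense a chain of folds with exactly fair coins is easy, and it is the noise that makes it hard.

## 4. Bound on the Settling Time

There are up to $m^n$ MD policies, so one might expect cells of width $m^{-n}$ and a cost of $m^{2n}$. For large $m$, the truth is close to the square root of this. Throughout this section the graph is arbitrary and may contain end components. Put
$$B=\min\left\{m^n,\ 2(nm+1)(4m)^{n/2}\right\}.$$

**Theorem 4.1.** *Fix a graph and all weights but one, and let the remaining weight range over $(0,\infty)$. After removing at most $B$ exceptional values, the set of tight pairs is constant on each remaining interval.*

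*Proof Sketch.* The varying action can be replaced by a coin that reaches $\top$ with probability $\lambda$. Each breakpoint in $\lambda$ is determined by $n+1$ tight pairs. We split them into two groups, so that the breakpoint is the first $\lambda$ at which one group is tight and the last at which the other is. Either group identifies the breakpoint, and one of them contains at most half of a policy. Appendix A gives the full proof. ∎

**Policy extraction.** For positive weights $w$, define an MD policy $f(w)$ as follows. At a state of value zero, take the first action. Elsewhere, take the first tight action that begins a shortest path to $\top$ among paths that use only tight pairs. Such a path exists by (F2).

The equations of $f(w)$ on the states of positive value are nonsingular, and $V$ solves them. So $f(w)$ is optimal at all states. It depends only on the graph and the tight pairs.

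**Algorithm 1.** For stages $k=1,2,\dots$:

1. Sample until every pair has $2^k$ samples. Let $\hat P$ be the empirical model and $\hat p$ its least positive entry.
2. Put $\xi_k=\sqrt{k/2^k}$. Let $\eta$ be the least number $2^j$, $j\in\mathbb Z$, with $\eta\ge12d\,\xi_k/\hat p$.
3. Repeat $16k$ times: multiply each positive entry of $\hat P$ by $e^{U}$, with an independent $U$ uniform on $[-\eta,\eta]$, and apply $f$ to the resulting weights.
4. Output the most frequent of these policies until the next stage ends.

**Theorem 4.2.** *On every MDP, Algorithm 1 has $T<\infty$ almost surely. On every $\phi$-smooth MDP and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$T=O\!\left(B^2d^9(\phi/\delta)^4\log(Bd\phi/\delta)\right)\le\min\{m^2,4m\}^n\cdot\mathrm{poly}(n,m,\phi,1/\delta).$$

*Proof Sketch.* By Theorem 4.1, an independent perturbation much smaller than $1/(dB\phi)$ rarely changes $f(w)$. The estimation error is not independent of $w$, but the noise in Step 3 is large enough to hide it. A majority of the votes then equals $f(w)$. Appendix B gives the full proof. ∎

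Since $T\le t$ implies that $\pi_t$ is optimal, Theorems 3.5 and 4.2 give the following.

**Corollary 4.3.** *For all $m\ge2$, we have $2m\le\kappa_m\le\min\{m^2,4m\}$. In particular, $\kappa_2=4$.*

## 5. Concluding Remarks and Future Work

Eventual exact optimality cannot be strengthened to fast exact optimality on typical probabilities. An explanation of its speed on benchmarks must use their structure, since randomness of the probabilities is not enough.

Three questions remain open. For $m\ge3$, we determine $\kappa_m$ only within a factor of two. The noise level in Theorem 3.5 comes from compactness, and we do not know the best base for a given $\phi$. Finally, our upper bound counts generative samples, so it omits the cost of reaching each state along trajectories.

## A. Proof of Theorem 4.1

States with no path to $\top$ have value zero, and all their actions are tight. Nothing changes if the varying transition leaves such a state or is the only transition of its action, so assume otherwise. Merge these states into $\bot$. This can only decrease $n$, and every remaining inner state has positive value.

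The varying action $(s,a)$ has distribution
$$P_\theta(s,a)=(1-\theta)\mu+\theta\,\mathbf 1_{s'},$$
where $\mu$ is fixed and $\theta\in(0,1)$ is a continuous, strictly increasing function of the weight. Let $V_\theta$ be the optimal value vector, and put $\lambda(\theta)=P_\theta(s,a)\cdot V_\theta$. Both are continuous in $\theta$.

**Reduction to a coin.** Let $\mathcal M[\lambda]$ be the MDP in which $(s,a)$ instead leads to $\top$ with probability $\lambda$ and to $\bot$ otherwise. Write $V^\lambda$ for its optimal value vector.

The vector $V_\theta$ has nonnegative slacks in $\mathcal M[\lambda(\theta)]$, so $V^{\lambda(\theta)}\le V_\theta$ by (F1). Consequently
$$V^{\lambda(\theta)}(s)\ge\lambda(\theta)\ge P_\theta(s,a)\cdot V^{\lambda(\theta)}.$$
Thus $V^{\lambda(\theta)}$ has nonnegative slacks in the original MDP, and (F1) gives $V_\theta=V^{\lambda(\theta)}$. The two MDPs have the same tight pairs.

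Suppose first that $\lambda(\theta_1)=\lambda(\theta_2)$ for some $\theta_1\ne\theta_2$. Then $V_{\theta_1}=V_{\theta_2}$, and we call this vector $v$. The affine function $\theta\mapsto P_\theta(s,a)\cdot v$ is constant, so $v$ has the same slacks for every $\theta$. Hence $V_\theta\le v$.

An MD policy that is optimal at all states for $\theta_1$ reaches $\top$ with positive probability from every inner state. Its equations are therefore nonsingular for every $\theta$, and $v$ solves them. So $V_\theta=v$ for all $\theta$, and the tight pairs never change.

Otherwise $\lambda(\theta)$ is injective, so it is strictly monotone and takes values in $(0,1)$. It then suffices to prove the claim for $\mathcal M[\lambda]$ with $0<\lambda<1$. Every inner state of these MDPs has positive value.

**Pieces.** The coin is used at most once in a run, so the value vector $v^\tau(\lambda)$ of an MD policy $\tau$ is affine in $\lambda$. The set of $\lambda$ for which $\tau$ is optimal at all states is therefore an interval. By (F2), $V^\lambda$ is piecewise affine. Call its maximal affine intervals *pieces*, and their endpoints in $(0,1)$ *breakpoints*.

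A nonnegative affine function on a piece is either identically zero or positive in the interior. Applied to the slacks, this shows that the tight pairs are constant inside each piece. Applied to $V^\lambda-v^\tau(\lambda)$, it shows that each piece has a policy that is optimal throughout it. Distinct pieces have distinct policies, so there are fewer than $m^n$ breakpoints.

**Encoding a breakpoint.** View the slack of each state-action pair $j$ as an affine function $\ell_j$ of $(\lambda,v)\in\mathbb R^{n+1}$. Let $\lambda_0$ be a breakpoint, and let $\tau$ be optimal throughout the piece to its left. The equations of $\tau$ are nonsingular. Hence its $n$ slacks have independent gradients, and they vanish together exactly on the line $\{(\lambda,v^\tau(\lambda))\}$.

For $\lambda_0<\lambda<1$, we have $v^\tau(\lambda)\le V^\lambda$ and $v^\tau(\lambda)\ne V^\lambda$. By (F1), some slack is negative at that point of the line. There are finitely many slacks, so one of them, $\ell_{j^*}$, is negative for $\lambda$ arbitrarily close to $\lambda_0$. It vanishes at $(\lambda_0,V^{\lambda_0})$ and is not constant on the line.

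Let $J$ consist of $j^*$ and the $n$ pairs of $\tau$. Their gradients form a basis of $\mathbb R^{n+1}$, and their slacks all vanish at $(\lambda_0,V^{\lambda_0})$. So there is an identity of affine functions
$$\lambda-\lambda_0=\sum_{j\in J}\gamma_j\,\ell_j(\lambda,v).$$
Put $J_-=\{j\in J:\gamma_j<0\}$ and $J_+=J\setminus J_-$. Evaluate the identity at $(\lambda,V^\lambda)$, where all slacks are nonnegative. It shows that:

- $\lambda_0$ is the least $\lambda\in(0,1)$ at which all pairs in $J_-$ are tight;
- $\lambda_0$ is the greatest $\lambda\in(0,1)$ at which all pairs in $J_+$ are tight.

One of the two sets contains at most $n/2$ pairs of $\tau$. Therefore $\lambda_0$ is determined by a sign, a set of at most $n/2$ states with one action each, and at most one further pair. The number of such descriptions is at most
$$2\cdot2^n\,m^{n/2}\,(nm+1)=2(nm+1)(4m)^{n/2}.\qquad∎$$

## B. Proof of Theorem 4.2

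Let $E_k$ be the event that every entry of $\hat P$ in stage $k$ is within $\xi_k$ of the corresponding entry of $P$. For every fixed $P$, Hoeffding's inequality gives $\Pr[E_k]\ge1-2de^{-2k}$.

**Almost-sure guarantee.** Fix any MDP. By the Borel–Cantelli lemma, almost surely $E_k$ holds for all large $k$. Then $\hat P$ eventually has the true graph, and $\eta\to0$. So the normalized models of Step 3 converge to $P$, uniformly over the added noise.

By continuity, an MD policy that is suboptimal for $P$ is also suboptimal for all sufficiently close models on the same graph. There are finitely many MD policies, so eventually every vote is optimal for $P$.

**Most weights are stable.** Since $w_e\le1$, each $\ln w_e$ has density at most $\phi$. Fix a vector $u$ with entries in $[-\eta,\eta]$, and pass from $w$ to the entrywise product $we^u$ one coordinate at a time.

At coordinate $e$, condition on all the other weights. The policy $f$ can change only if one of the at most $B$ exceptional values of Theorem 4.1 lies between the old and the new weight. This has probability at most $B\phi\eta$. Hence
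$$\Pr_w[f(we^u)\ne f(w)]\le dB\phi\eta.$$

Call $w$ *stable at scale $\eta$* if $\Pr_U[f(we^U)\ne f(w)]\le1/8$, where $U$ has independent entries uniform on $[-\eta,\eta]$. By Markov's inequality, this fails with probability at most $8dB\phi\eta$. Put
$$\eta_0=\frac{\delta}{48dB\phi},\qquad p_0=\frac{\delta}{3d^2\phi}.$$
Summing a geometric series shows that, with probability at least $1-\delta/3$, the weights are stable at every scale $2^j\le\eta_0$.

Also, with probability at least $1-\delta/3$, every weight is at least $\delta/(3d\phi)$. The least positive transition probability $p_{\min}$ is then at least $p_0$. Fix weights with both properties.

**Late stages are correct.** Let $k_0$ be the least $k$ with
$$\xi_k\le\xi^*:=\frac{p_0\eta_0}{48d}=\frac{\delta^2}{6912\,d^4\phi^2B}.$$
The sequence $\xi_k$ is nonincreasing. Suppose that $k\ge k_0$ and that $E_k$ holds. Since $\xi_k\le p_{\min}/2$, the model $\hat P$ has the true graph, and $p_{\min}/2\le\hat p\le3p_{\min}/2$. Therefore
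$$\eta\le\frac{24d\,\xi_k}{\hat p}\le\eta_0,\qquad |\ln\hat P_e-\ln P_e|\le\frac{2\xi_k}{p_{\min}}\le\frac{3\xi_k}{\hat p}\le\frac{\eta}{4d}$$
for every transition $e$.

Given the samples, $\ln\hat P+U$ and $\ln P+U$ are uniform on two cubes of side $2\eta$. Their total variation distance is at most $d\cdot\frac{\eta/(4d)}{2\eta}=\frac18$. Moreover $f(Pe^U)=f(we^U)$, because normalization removes the scale of each row. By stability, each vote equals $f(w)$ with probability at least $3/4$.

The votes are independent given the samples. By Hoeffding's inequality, $f(w)$ has a strict majority except with probability $e^{-2k}$. The probability that any stage $k\ge k_0$ fails is thus at most
$$\sum_{k\ge k_0}(2d+1)e^{-2k}\le6d\,2^{-k_0}\le6d\,(\xi^*)^2\le\delta/3.$$

With probability at least $1-\delta$, we conclude that
$$T\le nm\,2^{k_0}=O\!\left(d\,(\xi^*)^{-2}\log(1/\xi^*)\right).$$
Substituting $\xi^*$ gives the first bound. The second follows from $B^2\le4(nm+1)^2\min\{m^2,4m\}^n$ and $\log B\le n\log m$. ∎
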